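# Exact Conditions for Posterior Propriety in Structured Additive Distributional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive necessary and sufficient conditions for a proper posterior in regression models where both the location and the log-scale have structured additive predictors. The result holds for every data set, for rank-deficient designs, and for light-tailed as well as polynomially tailed errors. It allows any combination of flat priors, proper or improper inverse gamma hyperpriors, and normal beta prime spike and slab priors. Existing conditions for distributional regression are only sufficient, and their integrability assumption fails for every location-scale family. Our criterion shows that tied responses can make the posterior improper under a proper prior, and that a spike and slab prior can destroy a posterior that exists under inverse gamma hyperpriors. We also give exact conditions for zero-inflated Poisson regression, sharp rank conditions for integrable families with any number of predictors, and an almost-everywhere result for bivariate normal regression.

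## 1 Introduction

Distributional regression lets every parameter of a response distribution depend on covariates through its own additive predictor. The priors used in such models are usually flat in some directions and heavy-tailed in the others. Whether a posterior exists must therefore be settled mathematically, since simulation output need not reveal a failure (Hobert and Casella, 1996).

Consider, for instance, a Gaussian model for house prices with a district effect in both the mean and the log standard deviation. If one district consists of a single record entered twice, the mean can fit both entries while the standard deviation of that district tends to zero. After the mean is integrated out, the likelihood grows exponentially in the negative log-scale, and no prior with polynomial tails can offset this. The failure comes from the interplay of the two predictors and cannot be detected by inspecting them one at a time.

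For a single predictor, propriety has been studied in Gaussian mixed models by Hobert and Casella (1996) and Sun et al. (2001), in generalised linear mixed models by Natarajan and McCulloch (1995), Michalak and Morris (2016) and Rao and Roy (2023), and in structured additive regression by Fahrmeir and Kneib (2009). Fernández and Steel (1999) showed, for a common scale, that samples of probability zero such as those produced by rounding can rule out a posterior. Bayarri et al. (2008) consider improper priors in zero-inflated Poisson models.

For several predictors, sufficient conditions were given by Klein et al. (2015) and Klein and Kneib (2016). Klein et al. (2019, Theorems 2 and 3) extend them to their normal beta prime spike and slab (NBPSS) prior, and the most recent version known to us is Theorem 1 of Callegher et al. (2026). These results require the density of at least one observation to be integrable over its predictors. For a location-scale density, the integral over the location equals one, so the integral over location and log-scale is infinite. The assumption also fails for zero-inflated Poisson and bivariate normal responses. Unless the parameter space is truncated, it therefore excludes all three response models in the applications of Klein et al. (2019).

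Our contributions are the following.

- We characterise propriety exactly in location-scale regression with two structured additive predictors (Theorem 1). For data in general position, proper hyperpriors and flat intercepts, the criterion reduces to one rank inequality.
- For any number of predictors and suitably integrable densities, we give rank conditions that are sufficient, and also necessary when all densities are of this kind (Theorem 2). Along the way we correct a statement of Klein et al. (2019).
- We characterise propriety exactly in zero-inflated Poisson regression (Theorem 3).
- We prove propriety for almost all data in bivariate normal regression with five predictors, flat intercepts and default NBPSS priors (Theorem 4).

Our proofs order the scales in an integral and count dimensions along the resulting chain of sets. This device comes from power counting for Feynman integrals (Weinberg, 1960; Hepp, 1966; see Panzer, 2019, for matroids). Dimensions of polyhedral cones already enter the propriety conditions of Natarajan and McCulloch (1995), and the preprint arXiv:2612.22195 treats the related question of posterior tails in separated binary regression. Here the counting is done twice, first for the location coefficients and then for the log-scale coefficients.

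Section 2 introduces the model. Section 3 states the results and Section 4 discusses their limits. Proofs are in the Appendix.

## 2 Model Specification

### 2.1 Observation Model

The responses $y_1,\dots,y_n$ are conditionally independent with densities

$$p(y_i\mid\eta_{i1},\dots,\eta_{iK}).\tag{M1}$$

As in Klein et al. (2019), we use the mixed model representation

$$\eta_k=U_k\beta_k+\sum_{j\in\mathcal J_k}V_jb_j=X_k\theta_k,\qquad k=1,\dots,K.\tag{M2}$$

The index sets $\mathcal J_k$ are finite and disjoint, $b_j\in\mathbb R^{\kappa_j}$, and $\theta_k=(\beta_k,(b_j)_{j\in\mathcal J_k})$. The matrix $U_k$ has full column rank $r_k\ge0$. The matrices $V_j$ are arbitrary, so splines, spatial effects and multilevel predictors are included.

For $A\subseteq[n]=\{1,\dots,n\}$ and $T\subseteq\mathcal J_k$, let $X_k[A,T]$ consist of the rows in $A$ of $(U_k,(V_j)_{j\in T})$, and put $X_k[A]=X_k[A,\mathcal J_k]$. We write $\operatorname{rk}$ for rank, $\operatorname{col}$ for column space, and $t^\pm$ for positive and negative parts. The relation $f\asymp g$ means that each side is at most a constant multiple of the other.

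### 2.2 Prior Structure

Each $\beta_k$ has a flat prior and, independently across effects,

$$b_j\mid\tau_j\sim\mathrm N(0,\tau_j^2I),\qquad\log\tau_j\sim q_j.\tag{M3}$$

The possibly improper density $q_j$ satisfies two conditions.

**(a.1)** $q_j(t)\asymp e^{-\alpha_jt}$ for $t\ge0$, where $\gamma_j:=\kappa_j+\alpha_j>0$.

**(a.2)** Either $q_j(t)\asymp e^{\zeta_jt}$ for $t\le0$ with $\zeta_j>0$, or $q_j(t)\le Ce^{(\kappa_j+1)t}$ for $t\le0$. In the second case we set $\zeta_j=\kappa_j+1$.

The sign restrictions lose nothing. If $\gamma_j\le0$ or $\zeta_j\le0$, the unit ball has infinite prior mass, and every positive continuous likelihood gives an improper posterior.

We write $\alpha(T)=\sum_{j\in T}\alpha_j$, and similarly $\gamma(T)$, $\kappa(T)$ and $\zeta(T)$. With $\Pi_k$ the marginal prior of $\theta_k$, the posterior is proper when

$$m(y)=\int\prod_{i=1}^np(y_i\mid\eta_{i1},\dots,\eta_{iK})\prod_{k=1}^K\Pi_k(d\theta_k)<\infty.$$

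### 2.3 Special Cases

- Under the NBPSS prior with shape $a$, the density of $\tau^2$ is a mixture of two densities of the form $C(\tau^2)^{-1/2}(1+\tau^2/c)^{-a-1/2}$. Hence $\alpha=2a$ and $\zeta=1$.
- A proper inverse gamma prior with shape $a$ has $\alpha=2a$ and $\zeta=\kappa+1$.
- The power prior $p(\tau^2)\propto(\tau^2)^{-a-1}$ with $-\kappa/2<a<0$ has $\alpha=2a$ and $\zeta=-2a$.

## 3 Propriety of the Posterior Distribution

### 3.1 Thin Cones

The directions in which the likelihood does not decay will form a cone, and propriety depends on the prior mass near it. Consider a space whose coordinates are some blocks $b_j$ together with further coordinates, which we call flat. For a finite union $\mathcal N$ of polyhedral cones and a set $T$ of blocks, put

$$\mathcal N_T=\{x\in\mathcal N: b_j=0\text{ for all }j\notin T\}.$$

We call $\mathcal N$ **thin** if $\mathcal N_\emptyset=\{0\}$ and $\dim\mathcal N_T<\gamma(T)$ for every non-empty $T$. The dimension of a union is the largest dimension of its members, so a union is thin exactly when every member is.

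### 3.2 Location-Scale Regression

Let $K=2$, assume that $X_1$ has no zero row, and let

$$p(y_i\mid\eta_{i1},\eta_{i2})=e^{-\eta_{i2}}f\{(y_i-\eta_{i1})e^{-\eta_{i2}}\}.\tag{1}$$

The error density $f$ is bounded, and bounded away from zero on compact sets. Either $f(z)\asymp(1+|z|)^{-\nu-1}$ for some $\nu\in(0,\infty)$, or $f$ decays faster than every power, in which case $\nu=\infty$. This covers normal, Student, logistic, Gumbel and asymmetric Laplace errors. After taking logarithms it also covers log-normal, log-logistic and Weibull responses.

For $A\subseteq[n]$ and $T\subseteq\mathcal J_1$ define

$$g_+(A,T)=n-|A|+\operatorname{rk}X_1[A,T]-r_1+\alpha(T),$$

$$g_-(A,T)=\begin{cases}\operatorname{rk}X_1[A,T]-|A|+\zeta(\mathcal J_1\setminus T)&\text{if }y_A\in\operatorname{col}X_1[A,T],\\+\infty&\text{otherwise.}\end{cases}$$

The first case includes $A=\emptyset$. Let $x=(\theta_2,t,w)$ with $t\in\mathbb R^{\mathcal J_1}$ and $w\in[0,\infty)^n$, and put

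$$s=X_2\theta_2+w,\qquad A_u=\{i:s_i\le u\},\qquad T_u=\{j\in\mathcal J_1:t_j>u\}.$$

Here $t_j$ plays the role of $\log\tau_j$, and $w_i$ is the amount by which a heavy error tail inflates the log-scale of observation $i$. With the convention $0\cdot\infty=0$, set

$$\Phi(x)=\nu\sum_{i=1}^nw_i+\int_0^\infty g_+(A_u,T_u)\,du+\int_{-\infty}^0g_-(A_u,T_u)\,du.\tag{2}$$

Since $g_+([n],\emptyset)=g_-(\emptyset,\mathcal J_1)=0$, the integrals are finite sums. Once an ordering of the numbers $0,s_i,t_j$ is fixed, $\Phi$ is a linear combination of the $w_i$ and the consecutive gaps, with coefficients in $\mathbb R\cup\{\infty\}$. Setting the quantities with infinite coefficient to zero gives a polyhedral cone on which $\Phi$ is linear. We call these finitely many cones *sectors*. Their union is $\{\Phi<\infty\}$.

*Conditions for location-scale regression*

**(b.1)** $\Phi\ge0$.

**(b.2)** The set $\mathcal N=\{\Phi=0\}$ is thin, with blocks $(b_j)_{j\in\mathcal J_2}$ and flat coordinates $(\beta_2,t,w)$.

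Condition (b.1) excludes directions in which exactly fitted observations gain more likelihood than is lost elsewhere. Condition (b.2) decides the directions in which gain and loss cancel. Both can be checked from finitely many generators of the sectors.

**Theorem 1.** *In model (M1)–(M3) with densities (1), and for every $y\in\mathbb R^n$, the posterior is proper if and only if (b.1) and (b.2) hold.*

The proof is given in Appendix A.4, together with those of the next two corollaries.

Call $A\subseteq[n]$ *interpolable* if the rows of $X_1[A]$ are linearly independent. Say that $y$ is in *general position* if $y_A\notin\operatorname{col}X_1[A,T]$ whenever the rows of $X_1[A,T]$ are dependent. Lebesgue-almost every $y$ is in general position.

**Corollary 1.** *Let $y$ be in general position, let $\alpha_j>0$ for $j\in\mathcal J_1$, and let $U_1$ keep its rank when any one row is deleted. Then the posterior is proper if and only if the cone*

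$$\{\theta_2:X_2[A]\theta_2\le0,\ X_2[A^c]\theta_2=0\}\tag{3}$$

*is thin for every interpolable $A$. If also $\alpha_j>0$ for $j\in\mathcal J_2$, then:*

1. *It suffices that $U_2$ keeps its rank when any interpolable set of rows is deleted.*
2. *If $U_2$ is an intercept, the posterior is proper if and only if $\operatorname{rk}X_1<n$.*

**Corollary 2.** *Suppose that $A$ is not interpolable, that $y_A\in\operatorname{col}X_1[A]$, and that some vector in $\operatorname{col}X_2$ is negative on $A$ and zero elsewhere. Then the posterior is improper for all hyperparameters, even if the prior is a probability measure.*

The duplicated record in Section 1 is an instance of Corollary 2.

**Remark 1 (effect selection can destroy propriety).** Take normal errors, $n=p+2$ with $p\ge2$, $y_1=\dots=y_p$ and $y_{p+1}\ne y_{p+2}$. Let

$$\eta_1=\beta_11_n+(b',0,0)',\qquad\eta_2=\beta_21_n+c\,(1_p',0,0)',$$

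where $b\in\mathbb R^p$ and $c\in\mathbb R$ are effects with proper hyperpriors. Let $\zeta$ be the index (a.2) of $b$, and $2a$ the index (a.1) of $c$.

Finiteness of $\Phi$ forces $w=0$ and $\beta_2\ge0$. The first integral in (2) is non-negative and vanishes exactly when $s\le0$ and $t\le0$. The second equals

$$\zeta t^--(p-1)\min\{t^-,(\beta_2+c)^-\}.$$

Hence (b.1) fails if $\zeta<p-1$. Within $\{w=0,\beta_2=0\}$, the zero set is the ray $\{c\le0=t\}$ if $\zeta>p-1$, and the two-dimensional cone $\{c\le t\le0\}$ if $\zeta=p-1$. Theorem 1 gives:

| Hyperprior for $b$ | $p=2$ | $p\ge3$ |
|---|---|---|
| inverse gamma | proper | proper |
| NBPSS | proper if and only if $a>1/2$ | improper |

### 3.3 Distributional Regression with Integrable Densities

Now let $K$ and the response family be arbitrary. We require a set $I\subseteq[n]$ with the following properties.

**(c.1)** $\sum_{z\in\mathbb Z^K}\sup_{\eta\in z+[0,1]^K}p(y_i\mid\eta)<\infty$ for $i\in I$.

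**(c.2)** $p(y_i\mid\eta)$ is bounded in $\eta$ for $i\notin I$.

**(c.3)** $\operatorname{rk}X_k[I,\emptyset]=r_k$ for every $k$.

**(c.4)** $\operatorname{rk}X_k[I,T]-r_k+\alpha(T)>0$ for every $k$ and every non-empty $T\subseteq\mathcal J_k$.

Condition (c.1) is somewhat stronger than the plain integrability assumed in earlier work. In return, no Gaussian submodel and no condition on a residual sum of squares is needed. For proper hyperpriors, (c.4) follows from (c.3), so the number and ranks of the effects are unrestricted.

**Theorem 2.** *Conditions (c.1)–(c.4) imply a proper posterior. If (c.1) holds with $I=[n]$ and the densities are positive and continuous in $\eta$, then (c.3) and (c.4) are also necessary.*

The proof is given in Appendix A.5.

**Remark 2.** The rank in (c.3) must be computed from the integrable observations, as is also done by Callegher et al. (2026). In the arXiv version of Klein et al. (2019), the submodel need contain only one such observation, and their Theorem 2 fails as worded. Take log-link Poisson responses $y=(1,0)'$, $U_1=V_1=I_2$ and a proper inverse gamma hyperprior. All their conditions hold, but

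$$m(y)=\int e^{\eta-e^\eta}d\eta\int e^{-e^\eta}d\eta=\infty.$$

### 3.4 Zero-Inflated Poisson Regression

Let $y_i$ be zero with probability $\pi_i$ and Poisson with mean $\lambda_i$ otherwise, where $\log\lambda_i=\eta_{i1}$ and $\operatorname{logit}\pi_i=\eta_{i2}$. Put $I=\{i:y_i>0\}$.

**Theorem 3.** *The posterior is proper if and only if both $\{\theta_1:X_1[I]\theta_1=0\}$ and $\{\theta_2:X_2[I]\theta_2\le0\}$ are thin. In particular, a flat intercept in $\eta_2$ gives an improper posterior for every data set.*

The proof is given in Appendix A.5.

### 3.5 Bivariate Normal Regression

Let $(y_{i1},y_{i2})$ be normal with means $\eta_{i1},\eta_{i2}$, log standard deviations $\eta_{i3},\eta_{i4}$ and correlation $\rho_i=\eta_{i5}/(1+\eta_{i5}^2)^{1/2}$. Put $D=\operatorname{rk}X_1+\operatorname{rk}X_2$ and $D'=\operatorname{rk}(X_3,X_4)$.

**Theorem 4.** *Suppose that $U_k=1_n$ for $k=1,\dots,5$, that all $\alpha_j>8$, and that $n>4D+D'+2$. Then the posterior is proper for Lebesgue-almost every $y\in\mathbb R^{2n}$.*

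The default shape $a=5$ of Klein et al. (2019) gives $\alpha_j=10$. The proof is given in Appendix A.6.

## 4 Summary and Discussion

We have determined exactly when the posterior exists in structured additive location-scale and zero-inflated Poisson regression, for the priors of Section 2. Two consequences matter in practice. Ties should be examined whenever the scale predictor can isolate a small group of observations, especially under spike and slab priors. The intercept of a zero-inflation predictor should not have a flat prior.

The results have limits. Theorem 4 is only sufficient and does not certify an individual data set. The number of sectors grows rapidly with $n$, so the corollaries are the practical tools for large samples. We give no exact criterion for hyperpriors with lighter than polynomial upper tails, or for families such as the gamma and negative binomial with a dispersion predictor.

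## Appendix A: Proofs

Constants $c,C>0$ may change from line to line. We use three standard facts about polyhedra (Schrijver, 1986).

- A non-empty polyhedron $P$ is the sum of a polytope and its finitely generated recession cone $P^\infty$.
- If finitely many non-empty polyhedra have empty intersection, then for some $\delta>0$ no point is within $\delta$ of all of them. This follows from Farkas' lemma.
- If their intersection is non-empty, then $\operatorname{dist}(x,\bigcap_iP_i)\le C\max_i\operatorname{dist}(x,P_i)$ for all $x$ (Hoffman, 1952).

### A.1 Marginal Priors

**Lemma 1.** *For every $R>0$, the marginal prior density of $b_j$ satisfies*

$$p_j(b)\asymp\int_{\mathbb R}\mathbf 1\{|b|\le Re^t\}\,e^{-\kappa_jt-\alpha_jt^+-\zeta_jt^-}dt,\qquad b\ne0.$$

*The prior mass of the ball with centre $b$ and radius $R$ is $\asymp(1+|b|)^{-\gamma_j}$.*

*Proof.* Drop $j$. Up to a constant,

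$$p(b)=\int e^{-\kappa t}\exp(-|b|^2e^{-2t}/2)\,q(t)\,dt.$$

Let $|b|\ge1$. Substituting $t=\log|b|+v$ shows that the range $t\ge0$ contributes $\asymp|b|^{-\gamma}$. The range $t<0$ contributes $O(e^{-|b|^2/4})$.

Let $|b|<1$. The range $t\ge0$ contributes $\asymp1$, and the range $t<\log|b|$ contributes $O(|b|^{\zeta-\kappa})$. In between, the Gaussian factor is $\asymp1$. In both cases of (a.2) we obtain

$$p(b)\asymp1+\int_{\log|b|}^0e^{(\zeta-\kappa)t}dt.$$

The integral in the lemma has the same order in both ranges of $|b|$. Since $\zeta>0$, the density is locally integrable. It is also positive, and the second claim follows. ∎

### A.2 A Volume Formula

Let $P_1,\dots,P_N\subseteq\mathbb R^d$ be non-empty polyhedra with $\bigcap_iP_i^\infty=\{0\}$. For $v\in\mathbb R^N$ put

$$Q_R(v)=\{x:\operatorname{dist}(x,P_i)\le Re^{v_i}\text{ for all }i\},$$

$$\Psi(v)=\int_0^\infty\dim\bigcap_{v_i\le u}P_i^\infty\,du-\int_{-\infty}^0\operatorname{codim}\bigcap_{v_i\le u}P_i\,du.$$

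An intersection over no indices is $\mathbb R^d$, and $\operatorname{codim}\emptyset=\infty$.

**Lemma 2.** *There are $\delta,R,c,C>0$ such that, for all $v$,*

$$\operatorname{vol}Q_\delta(v)\le Ce^{\Psi(v)},\qquad\operatorname{vol}Q_R(v)\ge ce^{\Psi(v)}.$$

*Proof.* Choose $\delta\le1$ so that no point is within $\delta$ of all members of any subfamily with empty intersection. If $\bigcap_{v_i<0}P_i=\emptyset$, then $Q_\delta(v)=\emptyset$ and $\Psi(v)=-\infty$, so both bounds hold.

Otherwise choose $x_0$ in this intersection and define

$$D_u=\bigcap_{v_i\le u}(P_i-x_0)\quad(u<0),\qquad D_u=\bigcap_{v_i\le u}P_i^\infty\quad(u\ge0).$$

These convex sets contain $0$, decrease in $u$, and are piecewise constant and right-continuous. Their spans $L_u$ decrease from $\mathbb R^d$ to $\{0\}$. Hence there are $u_1,\dots,u_d$ with $\dim L_u=\#\{l:u_l>u\}$, and

$$\Psi(v)=u_1+\dots+u_d.$$

*Upper bound.* Take an orthonormal basis with $L_u=\operatorname{span}\{e_l:u_l>u\}$, and let $x\in Q_\delta(v)$. For $u<0$, Hoffman's bound gives $\operatorname{dist}(x-x_0,D_u)\le Ce^u$. For $u\ge0$ and $v_i\le u$ we have $\operatorname{dist}(x,P_i^\infty)\le e^u+C$, so $\operatorname{dist}(x,D_u)\le Ce^u$.

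Thus any $x,\tilde x\in Q_\delta(v)$ satisfy $\operatorname{dist}(x-\tilde x,L_u)\le Ce^u$ for all $u$. Since $e_l\perp L_{u_l}$, the set $Q_\delta(v)$ has width at most $Ce^{u_l}$ in direction $e_l$. This proves the first bound.

*Lower bound.* By extending bases from the smallest $L_u$ to the largest, choose a basis $f_1,\dots,f_d$ with $f_l\in D_u$ whenever $u<u_l$. Both $x_0$ and this basis can be chosen to depend only on the ordering, with ties, of $0,v_1,\dots,v_N$. Only finitely many choices therefore occur. The points

$$x=x_0+\sum_lz_lf_l,\qquad0\le z_l\le e^{u_l}/d,$$

fill a set of volume at least $ce^{\Psi(v)}$. We show that they lie in $Q_R(v)$ for a fixed $R$.

Fix $i$. The terms with $u_l\le v_i$ have total norm at most $Ce^{v_i}$. If $v_i\ge0$, the remaining terms sum to an element of $P_i^\infty$, and $|x_0|+\operatorname{dist}(0,P_i)\le Ce^{v_i}$. If $v_i<0$, the terms with $v_i<u_l\le0$ have $f_l\in P_i-x_0$ and $z_l\le1/d$, so their sum lies in $P_i-x_0$ by convexity. The terms with $u_l>0$ lie in $P_i^\infty$, and adding them keeps the sum in $P_i-x_0$. In both cases $\operatorname{dist}(x,P_i)\le Ce^{v_i}$. ∎

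### A.3 Prior Mass Near a Cone

Let $\Pi$ be the product of Lebesgue measure on the flat coordinates and the marginal priors on the blocks. For a polyhedral cone $\mathcal C\subseteq\mathbb R^d$, write $\mathcal C^R=\{x:\operatorname{dist}(x,\mathcal C)\le R\}$.

**Lemma 3.** *Let $R>0$.*

1. *$\Pi(\mathcal C^R)<\infty$ if and only if $\mathcal C$ is thin. In that case $e^{-c\operatorname{dist}(x,\mathcal C)}$ is $\Pi$-integrable for every $c>0$.*
2. *For linear $\ell$, the integral $\int_{\mathcal C^R}e^{-\ell}d\Pi$ is finite if and only if $\ell\ge0$ on $\mathcal C$ and $\mathcal C\cap\ker\ell$ is thin.*

*Proof.* (1) Put $\omega(x)=\prod_j(1+|b_j|)^{-\gamma_j}$ and $W(R)=\int_{\mathcal C^R}\omega\,dx$. By Lemma 1, a ball of fixed radius around $x$ has mass $\asymp\omega(x)$. Fubini's theorem then gives

$$c_RW(R/2)\le\Pi(\mathcal C^R)\le CW(R+1),$$

with $C$ independent of $R$. For fixed $R_0>0$, the set $\mathcal C^R$ is covered by $O((1+R)^d)$ translates of $\mathcal C^{R_0}$ by vectors of length at most $R$. Moreover $\omega(x+z)\le(1+|z|)^{\sum_j\gamma_j}\omega(x)$. Hence finiteness of $W(R)$ does not depend on $R$, and a finite $W(R)$ grows at most polynomially. The second assertion therefore follows from the first.

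If $\mathcal C_\emptyset$ contains a ray, then $\omega$ is bounded below near that ray and $W(R)=\infty$. Suppose $\mathcal C_\emptyset=\{0\}$. For each $R>0$,

$$(1+|b_j|)^{-\gamma_j}\asymp\int_0^\infty e^{-\gamma_jv_j}\mathbf 1\{|b_j|\le Re^{v_j}\}\,dv_j.$$

Apply Lemma 2 to the cone $\mathcal C$ with $v_0=0$ and the subspaces $\{b_j=0\}$ with $v_j\ge0$. It shows that $W$ is finite exactly when

$$\int_{v\ge0}\exp\Big[-\int_0^\infty\{\gamma(S_u)-\dim\mathcal C_{S_u}\}\,du\Big]dv<\infty,\qquad S_u=\{j:v_j>u\}.$$

Fix an ordering of the $v_j$ and use the consecutive gaps, starting from $0$, as coordinates. The integrand becomes a product of exponentials with rates $\gamma(T)-\dim\mathcal C_T$, where $T$ runs through a maximal chain of non-empty sets. Every non-empty $T$ lies in some such chain. The integral is thus finite exactly when all these rates are positive.

(2) If $\ell(x)<0$ for some $x\in\mathcal C$, the integral over the ball of radius $R$ around $kx$ is at least $ce^{k|\ell(x)|}\omega(kx)$. This is unbounded in $k$.

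Suppose instead that $\ell\ge0$ on $\mathcal C$, and put $\mathcal Z=\mathcal C\cap\ker\ell$. On $\mathcal Z^R$ the integrand is bounded below. On $\mathcal C^R$ we have $\ell\ge-C$, and Hoffman's bound gives $\operatorname{dist}(x,\mathcal Z)\le C(1+|\ell(x)|)$. Hence $e^{-\ell(x)}\le Ce^{-c\operatorname{dist}(x,\mathcal Z)}$ there. Part (1) applied to $\mathcal Z$ gives both implications. ∎

### A.4 Proof of Theorem 1 and Its Corollaries

**Step 1: Reduction to volumes.** Let $x_i'$ be row $i$ of $X_1$. In the space of $\theta_1$, consider the hyperplanes $\{x_i'\theta_1=y_i\}$ with log-radii $s_i$ and the subspaces $\{b_j=0\}$ with log-radii $t_j$. Their recession cones meet only in $0$, because $U_1$ has full column rank. With $Q_R(s,t)$ as in Lemma 2, define

$$F_R(x)=\exp\Big\{-\sum_is_i-\sum_{j\in\mathcal J_1}(\kappa_jt_j+\alpha_jt_j^++\zeta_jt_j^-)\Big\}\operatorname{vol}Q_R(s,t).$$

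Let $\Pi$ be the product of $\Pi_2$ and Lebesgue measure in $(t,w)$. For $\nu<\infty$ and every $R>0$,

$$f(z)\asymp\int_0^\infty e^{-(\nu+1)w}\mathbf 1\{|z|\le Re^w\}\,dw.$$

Use this with radius $R|x_i|$ for observation $i$, use Lemma 1 for the location effects, and integrate over $\theta_1$. For every $R>0$ this gives

$$m(y)\asymp\int_{w\ge0}e^{-\nu\sum_iw_i}F_R\,d\Pi.\tag{4}$$

For $\nu=\infty$, the upper bound in (4) holds with any finite $M>0$ in place of $\nu$. Since $f$ is bounded below on compact sets, we also have, for every $R$,

$$m(y)\ge c_R\int_{w\in[0,2]^n}F_R\,d\Pi.\tag{5}$$

**Step 2: The exponent.** At a level $u\ge0$, the dimension appearing in $\Psi(s,t)$ is

$$r_1+\kappa(T_u)-\operatorname{rk}X_1[A_u,T_u].$$

At a level $u<0$, the codimension is $\kappa(\mathcal J_1\setminus T_u)+\operatorname{rk}X_1[A_u,T_u]$ if $y_{A_u}\in\operatorname{col}X_1[A_u,T_u]$, and infinite otherwise. Furthermore,

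$$\sum_is_i=\int_0^\infty(n-|A_u|)\,du-\int_{-\infty}^0|A_u|\,du,$$

$$\sum_j(\kappa_jt_j+\alpha_jt_j^++\zeta_jt_j^-)=\int_0^\infty\gamma(T_u)\,du+\int_{-\infty}^0(\zeta-\kappa)(\mathcal J_1\setminus T_u)\,du.$$

Adding these two expressions and subtracting $\Psi$ yields the sum of the two integrals in (2), which we denote by $\Phi_0$. Lemma 2 therefore provides $\delta$ and $R$ with

$$F_\delta\le Ce^{-\Phi_0},\qquad F_R\ge ce^{-\Phi_0}.\tag{6}$$

For each sector $\mathcal C$, let $\ell_{\mathcal C}$ be a linear function that agrees with $\Phi$ on $\mathcal C$.

**Step 3: Necessity.** Let $x\in\mathcal C$ and $|z|\le1$, and put $\tilde x=x+z+(0,0,1_n)$. The $w$-component of $\tilde x$ is non-negative. If $\nu=\infty$, it lies in $[0,2]^n$, because $w=0$ on $\mathcal C$.

The values of $(s,t)$ at $x$ and $\tilde x$ differ by a bounded amount. Hence there is a fixed $R'$ such that $Q_{R'}$ at $\tilde x$ contains $Q_R$ at $x$, and $F_{R'}(\tilde x)\ge cF_R(x)$. By (6), the integrand of (4) or (5) with radius $R'$ is at least $ce^{-\ell_{\mathcal C}(x+z)}$ at $\tilde x$. Since $\Pi$ is translation invariant in $w$,

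$$m(y)\ge c\int_{\mathcal C^1}e^{-\ell_{\mathcal C}}\,d\Pi.$$

If $m(y)<\infty$, Lemma 3(2) applied to every sector gives (b.1) and (b.2).

**Step 4: Sufficiency.** Assume (b.1) and (b.2). For $\nu<\infty$, (4) and (6) give

$$m(y)\le C\sum_{\mathcal C}\int_{\mathcal C}e^{-\ell_{\mathcal C}}\,d\Pi,$$

which is finite by Lemma 3(2).

For $\nu=\infty$, put $\Phi_M=\Phi_0+M\sum_iw_i$. Its sectors do not depend on $M\in(0,\infty)$. Fix finitely many generators for each sector, and take $M$ so large that $\Phi_M>0$ at every generator with $w\ne0$. At a generator with $w=0$ we have $\Phi_M=\Phi\ge0$. Hence $\Phi_M\ge0$ and all its zeros have $w=0$, so its zero set is $\mathcal N$. The argument for finite $\nu$ now applies to the upper bound in (4) with index $M$. ∎

*Proof of Corollary 1.* Deleting one row of $U_1$ does not lower its rank, and each further deletion lowers it by at most one. Thus $g_+(A,T)\ge\mathbf 1\{A\ne[n]\}+\alpha(T)$, which is positive unless $(A,T)=([n],\emptyset)$. By general position, $g_-(A,T)$ equals $\zeta(\mathcal J_1\setminus T)$ if the rows of $X_1[A,T]$ are independent, and is infinite otherwise.

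It follows that $\Phi\ge0$, with equality exactly when $w=0$, $t=0$, $s\le0$ and $\{i:s_i<0\}$ is interpolable. So $\mathcal N$ is the union of the cones (3), embedded at $t=0$, $w=0$.

Under the rank condition in part 1, the equation $X_2[A^c]\theta_2=0$ determines $\beta_2$ linearly from the blocks. Hence $\mathcal N_\emptyset=\{0\}$ and $\dim\mathcal N_T\le\kappa(T)<\gamma(T)$.

For an intercept, that rank condition says that $[n]$ is not interpolable, which means $\operatorname{rk}X_1<n$. If $[n]$ is interpolable, the point with $\beta_2=-1$ and all other coordinates zero lies in $\mathcal N_\emptyset$. ∎

*Proof of Corollary 2.* Let $X_2\theta_2$ be the given vector, and take $t=0$ and $w=0$. The first integral in (2) vanishes. For $u<0$ we have $A_u\subseteq A$ and $T_u=\mathcal J_1$, so the second integrand is $\operatorname{rk}X_1[A_u]-|A_u|\le0$. It is negative for $u$ near $0$, where $A_u=A$. Thus (b.1) fails. ∎

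### A.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The part of $\ker X_k[I]$ on which the blocks outside $T$ vanish has dimension $r_k+\kappa(T)-\operatorname{rk}X_k[I,T]$. Hence (c.3) and (c.4) say exactly that these kernels are thin. The slab $S_k=\{\theta_k:\|X_k[I]\theta_k\|_\infty\le1\}$ lies between two neighbourhoods of fixed radius of the kernel. By Lemma 3(1), the two conditions are equivalent to $\Pi_k(S_k)<\infty$ for all $k$.

For $z\in\mathbb Z^I$ and fixed $t$, consider the set

$$\{\theta_k:X_k[I]\theta_k\in z+[0,1]^I,\ |b_j|\le e^{t_j}\text{ for all }j\in\mathcal J_k\}.$$

If it is non-empty, subtracting one of its points moves it into $S_k\cap\{|b_j|\le2e^{t_j}\text{ for all }j\}$. Lemma 1 with radii $1$ and $2$ therefore gives

$$\Pi_k\{X_k[I]\theta_k\in z+[0,1]^I\}\le C\,\Pi_k(S_k),$$

uniformly in $z$. Partition the range of $(\eta_{ik})_{i\in I,k\le K}$ into unit cubes. Summing over them with (c.1) and (c.2) gives $m(y)\le C\prod_k\Pi_k(S_k)$.

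Under the assumptions of the converse, the likelihood is bounded below on $\prod_kS_k$. Each $\Pi_k(S_k)$ is positive, so $m(y)<\infty$ forces each to be finite. ∎

*Proof of Theorem 3.* Denote the two cones by $\mathcal C_1$ and $\mathcal C_2$. A positive count contributes

$$(1-\pi_i)e^{-\lambda_i}\lambda_i^{y_i}/y_i!\le C\exp(-|\eta_{i1}|-\eta_{i2}^+),$$

and a zero contributes at most one. By Hoffman's bound, the likelihood is at most $C\prod_{k=1}^2e^{-c\operatorname{dist}(\theta_k,\mathcal C_k)}$. Lemma 3(1) gives sufficiency.

A zero contributes at least $\max(\pi_i,e^{-\lambda_i})$. The likelihood is therefore bounded below both on $\mathcal C_1^1\times\{|\theta_2|\le1\}$ and on $\{|\theta_1|\le1\}\times\mathcal C_2^1$. Lemma 3(1) gives necessity. A flat intercept in $\eta_2$ places a ray in $(\mathcal C_2)_\emptyset$. ∎

### A.6 Proof of Theorem 4

Write a generic response as $Y_{ik}=\mu_{ik}+\sigma_{ik}\varepsilon_{ik}$ for $k=1,2$, where $\mu_k=\eta_k$ and $\log\sigma_k=\eta_{k+2}$. Let $b$ collect all blocks. Its prior is a finite measure, which we normalise. Given $(\beta_5,b)$, the pairs $(\varepsilon_{i1},\varepsilon_{i2})$ are independent and standard bivariate normal with correlations $\rho_i$. Let $\Lambda$ be the joint measure of $(\beta_1,\dots,\beta_5,b,\varepsilon)$. Its image under $Y$ is $m(y)\,dy$.

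**Step 1: Four of the intercepts.** For almost every $y$, no $\operatorname{rk}X_k+1$ entries of the $k$th response vector can be fitted exactly by $\operatorname{col}X_k$, for $k=1,2$. Around such a $y$ there is a closed ball $B$, and there is $\delta>0$, with the following property: for $Y\in B$ and $\mu_k\in\operatorname{col}X_k$, at most $\operatorname{rk}X_k$ of the numbers $|Y_{ik}-\mu_{ik}|$ are below $\delta$. Countably many such balls cover almost all of $\mathbb R^{2n}$, so it suffices to treat one.

Fix $(\beta_5,b,\varepsilon)$. The distance from $(Y_{ik})_i$ to $\operatorname{col}X_k$ is a fixed multiple of $e^{\beta_{k+2}}$, and it lies in $[\delta,C]$ when $Y\in B$. This confines $\beta_{k+2}$ to an interval of uniformly bounded length. Given $\beta_{k+2}$, the bound on $Y_{1k}$ does the same for $\beta_k$. For any event $E$ determined by $(\beta_5,b,\varepsilon)$, we obtain

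$$\Lambda(Y\in B,\ E)\le C\int\mathbb P(E\mid\beta_5)\,d\beta_5.\tag{7}$$

In particular, every bounded range of $\beta_5$ contributes a finite amount to $m(y)$ for almost every $y\in B$. For $H=2^l$, let $m_H(y)$ be the contribution of $H\le|\beta_5|<2H$. It remains to sum $m_H$ over large $H$.

**Step 2: An exceptional event.** Let $E_H$ be the union of three events:

1. $|b|>H^{1/8}$.
2. $\big|\log|\varepsilon_{i2}/\varepsilon_{i1}|\big|>H^{-1/2}$ for at least three indices $i$.
3. For $k=1$ or $k=2$, the $n$ numbers $\log|\sigma_{ik}\varepsilon_{ik}|$ lie within $H^{-1/9}$ of one another.

None of these depends on $\beta_1,\dots,\beta_4$. Let $H\le|\beta_5|<2H$ with $H$ large. By Lemma 1, the first event has probability $O(H^{-\min_j\alpha_j/8})$.

Outside the first event, $|\eta_{i5}|\ge H/2$. The ratio $\varepsilon_{i2}/\varepsilon_{i1}$ equals $\rho_i$ plus $(1-\rho_i^2)^{1/2}$ times a standard Cauchy variable, and $1-|\rho_i|\le1-\rho_i^2\le4/H^2$. Each index thus meets the inequality in the second event with probability $O(H^{-1/2})$. By conditional independence, that event adds $O(H^{-3/2})$.

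For fixed $k$, the variables $\log|\varepsilon_{ik}|$ are independent with a bounded density. The third event therefore has probability $O(H^{-(n-1)/9})$. The assumption on $n$ implies $n\ge12$, so altogether

$$\mathbb P(E_H\mid\beta_5)=O(H^{-1-\epsilon})\quad\text{for some }\epsilon>0.\tag{8}$$

**Step 3: Outside $E_H$, the data lie in a small set.** Let $Y\in B$ and suppose that $E_H$ does not occur. If $|\beta_k|>H^{1/4}$ for $k=1$ or $k=2$, then $\sigma_{ik}\varepsilon_{ik}=-\beta_k\{1+O(H^{-1/8})\}$ for all $i$. For large $H$ this would imply the third event. Hence $|\mu_1|+|\mu_2|\le CH^{1/4}$.

There is a set $S$ of $n-D-2$ indices at which both residuals are at least $\delta$ in absolute value and $\big|\log|\varepsilon_{i2}/\varepsilon_{i1}|\big|\le H^{-1/2}$. Consequently,

$$\operatorname{dist}\Big(\big(\log|Y_{i2}-\mu_{i2}|-\log|Y_{i1}-\mu_{i1}|\big)_{i\in S},\ \operatorname{col}(X_3[S],X_4[S])\Big)\le CH^{-1/2}.\tag{9}$$

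The ball of radius $CH^{1/4}$ in $\operatorname{col}X_1\times\operatorname{col}X_2$ has an $H^{-1/2}$-net with $O(H^{3D/4})$ points. Because the residuals on $S$ are at least $\delta$, inequality (9) remains true, with a larger constant, when $(\mu_1,\mu_2)$ is replaced by the nearest net point. Let $G_H$ be the set of points of $B$ that satisfy this enlarged inequality for some net point and some $S$ of size $n-D-2$. Then $Y\in G_H$.

Fix a net point and $S$. The subspace in (9) is a graph over at most $D'$ coordinates. Fix all $Y_{i1}$, and fix $Y_{i2}$ at those coordinates. For each other $i\in S$, the value $\log|Y_{i2}-\mu_{i2}|$ is then confined to an interval of length $O(H^{-1/2})$. Since $|Y_{i2}-\mu_{i2}|\le CH^{1/4}$, the value $Y_{i2}$ is confined to a set of measure $O(H^{-1/4})$. Therefore

$$\operatorname{vol}G_H\le CH^{3D/4}H^{-(n-D-2-D')/4}\le CH^{-1/4}.$$

**Step 4: Summation.** By Step 3, (7) and (8),

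$$\int_{B\setminus G_H}m_H\,dy=O(H^{-\epsilon}).$$

Summing over $H=2^l$ shows that $\sum_Hm_H(y)\mathbf 1\{y\notin G_H\}$ is finite for almost every $y\in B$. By the Borel–Cantelli lemma, almost every $y$ lies in only finitely many $G_H$. Each $m_H$ is finite almost everywhere by Step 1. Hence $m(y)<\infty$ for almost every $y\in B$. ∎

## References

Bayarri, M. J., Berger, J. O. and Datta, G. S. (2008). Objective Bayes testing of Poisson versus inflated Poisson models. *IMS Collections* 3, 105–121.

Callegher, G., Kneib, T., Söding, J. and Wiemann, P. F. V. (2026). Stochastic variational inference for structured additive distributional regression. arXiv:2412.10038, version of August 2026.

Fahrmeir, L. and Kneib, T. (2009). Propriety of posteriors in structured additive regression models: theory and empirical evidence. *Journal of Statistical Planning and Inference* 139, 843–859.

Fernández, C. and Steel, M. F. J. (1999). Multivariate Student-t regression models: pitfalls and inference. *Biometrika* 86, 153–167.

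Hepp, K. (1966). Proof of the Bogoliubov–Parasiuk theorem on renormalization. *Communications in Mathematical Physics* 2, 301–326.

Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *Journal of the American Statistical Association* 91, 1461–1473.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 263–265.

Klein, N., Carlan, M., Kneib, T., Lang, S. and Wagner, H. (2019). Bayesian effect selection in structured additive distributional regression models. arXiv:1902.10446.

Klein, N. and Kneib, T. (2016). Scale-dependent priors for variance parameters in structured additive distributional regression. *Bayesian Analysis* 11, 1071–1106.

Klein, N., Kneib, T. and Lang, S. (2015). Bayesian generalized additive models for location, scale, and shape for zero-inflated and overdispersed count data. *Journal of the American Statistical Association* 110, 405–419.

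Michalak, S. E. and Morris, C. N. (2016). Posterior propriety for hierarchical models with log-likelihoods that have norm bounds. *Bayesian Analysis* 11, 545–571.

Natarajan, R. and McCulloch, C. E. (1995). A note on the existence of the posterior distribution for a class of mixed models for binomial responses. *Biometrika* 82, 639–643.

Panzer, E. (2019). Hepp's bound for Feynman graphs and matroids. arXiv:1908.09820.

*Posterior tail indices and the existence of posterior moments in binary regression under separation* (2026). arXiv:2612.22195.

Rao, Y. and Roy, V. (2023). Necessary and sufficient conditions for posterior propriety for generalized linear mixed models. arXiv:2302.00665.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Sun, D., Tsutakawa, R. K. and He, Z. (2001). Propriety of posteriors with improper priors in hierarchical linear mixed models. *Statistica Sinica* 11, 77–95.

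Weinberg, S. (1960). High-energy behavior in quantum field theory. *Physical Review* 118, 838–849.
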